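# ISOMETRY IS NOT WHAT HELPS: EXACT GUARANTEES FOR TASK-PRIORITIZED DISTILLATION WITH ARBITRARY GRAPH KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

First-Order Routing of Teacher Expertise (FORTE) admits a teacher gradient only when it agrees with the task gradient in the student's representation space. Its convergence theorem assumes that backpropagation is nearly an isometry, so that this agreement survives in parameter space. However, similar molecules have similar features, and a FORTE step can then increase the task loss. We show that convergence can still be proved, because the routing rule certifies descent of a different function. For a readout student with squared loss, arbitrary features and arbitrary teachers, the average loss of unchanged FORTE is at most $\frac{(2+\lambda)^2}{4(1+\lambda)}F_\star+O(1/T)$, where $\lambda$ is the distillation weight and $F_\star$ the optimal loss. This factor is exact, and we also determine the exact worst cases of both uniform baselines. When the data can be fitted, the contraction factor previously proved under perfect isometry holds for every graph kernel, and the speedup is visible in the actual loss curves. For general nonconvex students, we replace isometry by a weaker condition and remove the error floor at fixed batch size. Wide, lazily trained GNNs satisfy this condition for every positive definite graph kernel.

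## 1 INTRODUCTION

Distillation lets an inexpensive 2D molecular predictor learn from models that see conformers, electron densities or text. These teachers differ in scale and can disagree with the downstream task. FORTE (Anonymous, 2027) handles both difficulties by calibrating each teacher gradient and routing it according to its agreement with the task gradient.

The main theorem of that work compares three methods. It bounds the squared task gradient by $O(1/T)$ plus a constant for raw uniform weighting, and by $O(1/T)$ for normalized uniform weighting and FORTE. A companion result gives FORTE a better contraction bound than supervised descent at the same step size.

These guarantees rest on a restricted isometry of the student Jacobian. The condition is verified for GNNs whose graph kernel is close to a multiple of the identity, and the authors note that positive definiteness does not imply it. Yet a student generalizes through the off-diagonal entries of this kernel. Two further gaps remain: the comparisons are between upper bounds, and the mini-batch bound has an error floor unless the batch size grows.

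We address these gaps by changing the function that measures progress. We look for a potential whose gradient, pushed forward by the Jacobian, is the reference vector used by the router. For such a potential, agreement in representation space implies descent whatever the conditioning of the Jacobian.

Appendix A discusses earlier work and the techniques we borrow. We make three contributions:

- We prove an **exact three-way comparison without isometry** for readout students. At $\lambda=1$, FORTE's average loss is asymptotically within a factor $9/8$ of the optimum, while neither baseline has a finite factor.
- We obtain the **zero-distortion contraction factor for every graph kernel** and compare the actual FORTE and supervised runs.
- We prove a **nonconvex theorem with no floor at any batch size**. Its hypothesis includes isometry as a special case and holds for lazily trained GNNs with arbitrarily ill-conditioned kernels.

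## 2 Routing Without Isometry

### 2.1 Three Methods for Multi-Teacher Distillation

**The Student Model.** Molecule $i\in[N]$ has embedding $h_i(\theta)\in\mathbb R^d$ and task loss $f_i(w)$. Here $w=(\theta,\phi)$, and $\phi$ parametrizes the head. Write $g_i=\nabla_{h_i}f_i$ and $J_i=D_\theta h_i$. For a batch $B$ and stacks $x=(x_i)$, $x'=(x_i')$, put
$$F_B=\frac1{|B|}\sum_{i\in B}f_i,\qquad \langle x,x'\rangle_B=\frac1{|B|}\sum_{i\in B}x_i^\top x_i'.$$
We omit the subscript when $B=[N]$, and set $F_\star=\inf F$. The stacked Jacobian $(Jv)_i=J_iv$ has adjoint $J^*x=N^{-1}\sum_iJ_i^\top x_i$. The tangent kernel is $K=JJ^*$.

Each method forms an auxiliary gradient $a_i$ and updates
$$w_{t+1}=w_t-\eta D_t,\qquad D_t=\frac1{|B_t|}\sum_{i\in B_t}\big(J_i^\top p_i,\ \nabla_\phi f_i\big),\qquad p_i=g_i+\lambda a_i. \tag{1}$$

**The Teacher Signals.** Fix a molecule, and let $u_k$ be the embedding gradient of teacher $k$'s loss. With $\nu_k$ a bias-corrected moving average of its norm, the calibrated gradient is
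$$\bar u_k=\min\Big\{c_{\max},\ \frac{\|g\|}{\max\{\|u_k\|,\nu_k,\varepsilon_c\}}\Big\}u_k .$$
*Raw uniform* weighting averages the available $u_k$, whose norms we bound by $b_{\rm raw}$. *Normalized uniform* weighting averages the available $\bar u_k$. *FORTE* keeps the teachers whose cosine with $g$ exceeds a threshold $\gamma\ge0$. Summing over these teachers only, it sets
$$e_k=\frac{g^\top\bar u_k}{\|g\|^2},\quad \omega_k=\frac{\exp(e_k/\tau)}{\varepsilon_\omega+\sum_j\exp(e_j/\tau)},\quad r=\sum_k\omega_ke_k,\quad a=r\sum_k\omega_k\bar u_k .$$
Since $\|\bar u_k\|\le\|g\|$ and $\sum_k\omega_k\le1$, this gives the certificate of Anonymous (2027):
$$g_i^\top a_i=r_i^2\|g_i\|^2,\qquad \|a_i\|\le r_i\|g_i\|,\qquad 0\le r_i\le1. \tag{2}$$
Our upper bounds for FORTE use only (2). The teachers and their projection heads may therefore change arbitrarily during training.

### 2.2 The Sources of Distortion

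In a full-batch step, the encoder's first-order contribution to task descent is $\langle Kg,p\rangle$. The router controls $\langle g,p\rangle$. These differ for two reasons:

- **Molecular Coupling.** The kernel passes the signal of one molecule to similar molecules.
- **Channel Distortion.** The kernel may treat the $d$ embedding coordinates differently.

Restricted isometry limits both effects. It requires
$$\alpha(1-\delta)\|x\|^2\le\langle x,Kx\rangle\le\alpha(1+\delta)\|x\|^2\qquad\text{for }x\in\operatorname{span}\{g,a\}. \tag{3}$$
Width removes only the second effect. A wide GNN has $(Kx)_i\approx\sum_j\Theta_{ij}x_j$ for an $N\times N$ *graph kernel* $\Theta$ (Proposition B.9), and $\Theta$ can be far from the identity.

### 2.3 The Proposed Analysis

**Match a potential to the router.** If a function $\Psi$ satisfies $J\nabla_\theta\Psi=g$, then
$$\langle\nabla_\theta\Psi,J^*p\rangle=\langle g,p\rangle\ge\|g\|^2 .$$
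Isometry says that $F/\alpha$ nearly has this property, but other functions can have it too.

**Construct the potential.** A *readout student* has $h_i=Wz_i$. The features $z_i$ are arbitrary and fixed, for example the outputs of a frozen GNN. Its prediction is $Vh_i\in\mathbb R^C$, for a fixed head with $VV^\top=I$. Given a comparator $W^\star$, let
$$\Psi(W)=\tfrac12\|V(W-W^\star)\|_F^2. \tag{4}$$
For the squared loss $f_i=\frac12\|Vh_i-y_i\|^2$, we get $J\nabla\Psi=g-g^\star$, where $g^\star$ is the task gradient at $W^\star$. This identity holds for every graph kernel.

### 2.4 Theoretical Guarantees

Throughout, let
$$\kappa=\frac{(2+\lambda)^2}{4(1+\lambda)},\qquad \overline F_T=\frac1T\sum_{t<T}F_{B_t}(w_t).$$

**Theorem 2.1 (Exact three-way comparison, informal).** *For every readout student with squared loss, full-batch training satisfies*

| Method | Bound on $\overline F_T$ |
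|---|---|
| raw uniform | $F_\star+\lambda^2b_{\rm raw}^2/2+O(1/T)$ |
| normalized uniform, $\lambda<1$ | $F_\star/(1-\lambda^2)+O(1/T)$ |
| FORTE, every $\lambda>0$ | $\kappa F_\star+O(1/T)$ |

*None of the three limits can be lowered. For $\lambda\ge1$, normalized uniform weighting can stall at an arbitrarily large loss with $F_\star=0$.*

Theorem B.2 gives the constants and a version for arbitrary batch sequences. Section 3.1 proves exactness. Theorem B.4 treats general convex losses, including classification.

**Theorem 2.2 (Speedup for every graph kernel, informal).** *If also $F_\star=0$, FORTE converges linearly at every batch size. Its contraction factor is the one that Theorem B.16 of Anonymous (2027) gives for $\delta=0$. From a common initialization and step size, almost surely,*
$$\frac{\text{total loss of the supervised run}}{\text{total loss of the FORTE run}}=1+\lambda\overline R^2+O(\eta),$$
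*where $\overline R^2$ is the loss-weighted mean of $r_i^2$ over the FORTE run.*

The formal statement is Theorem B.3. The certificate alone cannot give a speedup over tuned supervised descent, since $a=r^2g$ satisfies (2) and merely rescales the step.

**Theorem 2.3 (General students, informal).** *Suppose a smooth potential matches the router up to relative error $\delta<\kappa^{-1/2}$. Then FORTE converges with no floor at every batch size. The rate is $O(T^{-1/2})$ for updates with bounded second moment, and $O(1/T)$ under a growth condition. Such a potential exists in both of the following cases:*

1. *any smooth student satisfying restricted isometry with this $\delta$;*
2. *a sufficiently wide, lazily trained smooth GNN with a linear head, squared loss and any positive definite graph kernel.*

Appendices B.3 and B.4 give the formal statements.

## 3 Worst-Case Instances

**Construction protocol.** All instances are readout students with $V=I$, full batches, $W_0=0$ and $\gamma=0$. Teachers use squared distance and frozen identity projections, so their targets can realize any prescribed gradients at $W=0$. Unless stated otherwise, these gradients have a common large norm. The moving average then equals that norm while $W=0$, so $\|\bar u\|=\|g\|$.

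With $n$ identical eligible teachers, FORTE outputs $\bar\omega^2$ times the projection of $g$ onto $u$, where $\bar\omega=\sum_k\omega_k$. Put $\lambda'=\lambda\bar\omega^2$. Since $\bar\omega\ge n/(n+\varepsilon_\omega)$, we have $\lambda'\to\lambda$ as $n\to\infty$ or $\varepsilon_\omega\to0$.

### 3.1 RQ1: Exactness

> *Can any limit in Theorem 2.1 be improved?*

Take two molecules with scalar features $z=(1,\sqrt k)$ and labels $y=(1,-\sqrt k)$, where $k>1$. Least squares gives
$$F_\star=F(0)\Big(1-\frac{(1-k)^2}{(1+k)^2}\Big),\qquad\text{so}\qquad \frac{F(0)}{F_\star}=\frac{(1+k)^2}{4k}.$$
At $W=0$ we have $g=(-1,\sqrt k)$. If $p_i=\varpi_ig_i$, the update is proportional to $k\varpi_2-\varpi_1$. Choose $u_1=u_2<0$.

- FORTE has $\varpi=(1+\lambda',1)$ and stalls when $k=1+\lambda'$. The ratio tends to $\kappa$ as $\lambda'\to\lambda$.
- Normalized uniform weighting has $\varpi=(1+\lambda,1-\lambda)$ and stalls when $k=(1+\lambda)/(1-\lambda)$. The ratio is $1/(1-\lambda^2)$.

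Next take one molecule with $z=1$, so $F_\star=0$. With $y=\lambda b_{\rm raw}$ and $u=b_{\rm raw}$, raw uniform weighting stalls at loss $\lambda^2b_{\rm raw}^2/2$. For $\lambda\ge1$, take $u=y/(\lambda c_{\max})$, with $y$ large enough that $u\ge\varepsilon_c$. Then $\bar u=y/\lambda$, and normalized uniform weighting stalls at loss $y^2/2$.

**Findings.** The lower bounds hold at every step size. Theorem 2.1 therefore separates the worst-case behavior of the three methods.

### 3.2 RQ2: Convergence Without Descent

> *Could a sharper descent lemma for the task loss prove these results?*

Take $d=1$, $z_1=(1,0)$ and $z_2=(1,\epsilon)$. Choose labels giving $g=(-1,1+\lambda'/2)$, and let $u_1=u_2<0$. At $\epsilon=0$,
$$\langle\nabla F,D_0\rangle=\tfrac14(\lambda'/2)(-\lambda'/2)<0 .$$
The sign persists for small $\epsilon>0$, and then $F_\star=0$.

**Findings.** The first FORTE step increases this convex loss at every step size, so no monotone descent theorem applies. Theorem B.3 still gives linear convergence.

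### 3.3 RQ3: The Role of the Loss

> *Is smoothness alone sufficient?*

Take two tasks with squared loss and missing labels. Molecules 1 and 2 are labeled only for task 1, and molecules 3 and 4 only for task 2. Every label is $-1$. Set
$$z_{1,2}=(\pm1,\varsigma),\quad z_{3,4}=(\varsigma,\pm1),\quad u_{1,2}\propto(1,\mp1),\quad u_{3,4}\propto(\mp1,1).$$
The rows of $\sum_ip_iz_i^\top$ are $(0,(2+\lambda')\varsigma-\lambda')$ and $((2+\lambda')\varsigma-\lambda',0)$. Both vanish at $\varsigma=\lambda'/(2+\lambda')$. Each task has two independent features, so $F_\star=0$, whereas $F(0)=1/2$.

**Findings.** For every $\lambda>0$, FORTE can stall on a strongly convex problem with missing labels. Some structural hypothesis is therefore necessary. Theorem B.4 repairs this failure by removing at most $C-1$ directions from each routed gradient.

## 4 Conclusion

Coupling between molecules can destroy task descent without destroying convergence. A potential matched to the router gives exact worst-case guarantees for arbitrary graph kernels and removes the mini-batch floor. We construct such potentials without isometry for linear heads that are fixed or lazily trained. Whether they exist under substantial feature learning remains open.

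# Appendix

## A Related Work

### A.1 Auxiliary Gradients and Task Descent

Du et al. (2018) gate auxiliary gradients by their cosine with the task gradient. Hsieh et al. (2024) project them against a moving average and bound the mean squared task gradient by $O(T^{-1/4})$. Both methods compare gradients in parameter space. Analyses of relatively inexact gradients also assume an error bound in that space (Vernimmen & Glineur, 2025). Section 3.2 shows that FORTE need not satisfy one with relative error below one.

Yuan & Tao (2026) correct teacher signals in output space. Like Anonymous (2027), they pass to ordinary backpropagation through a bound on the Jacobian's distortion of a plane.

### A.2 Reweighting and Robust Filtering

With one output, FORTE acts on a readout student's predictions as a time-varying reweighting of the samples. Zhai et al. (2023) prove convergence of reweighted least squares for linear models and wide networks, assuming independent features and weights that converge. Our readout results need neither assumption and also allow rotations of vector-valued gradients.

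Distance potentials such as (4) are classical in the analysis of LMS (Hassibi et al., 1993; Cesa-Bianchi et al., 1996). Absorbing a relative perturbation is a small-gain argument (Sayed & Rupp, 1995). The factor $\kappa$ is the Kantorovich constant of $[1,1+\lambda]$, familiar from least squares with fixed weights. We also use the self-bounding argument of Srebro et al. (2010), strong growth (Schmidt & Le Roux, 2013), lazy scaling (Chizat et al., 2019), and the channel structure of wide tangent kernels (Jacot et al., 2018).

### A.3 Positioning This Work

The router and certificate (2) are due to Anonymous (2027). Our contribution is to match a potential to this certificate, and to derive the isometry-free guarantees and matching lower bounds that follow.

## B Full-Data and Mini-Batch Potential Analysis

### B.1 Geometry of the routed gradient

**Lemma B.1 (Routing ball).** *Suppose $\|a\|^2\le\langle g,a\rangle$ in an inner product space. Let $p=g+\lambda a$ and $R^2=\langle g,a\rangle/\|g\|^2$, with $R=0$ if $g=0$. Then $0\le R\le1$, and*
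$$\|p-(1+\tfrac\lambda2)g\|\le\tfrac\lambda2\|g\|, \tag{5}$$
$$\|p\|^2\le\|g\|^2+\lambda(2+\lambda)\langle g,a\rangle\le(1+\lambda)\langle g,p\rangle, \tag{6}$$
$$\|g\|^2\le\|g\|\|p\|\le\sqrt\kappa\,\langle g,p\rangle. \tag{7}$$

*Proof.* The hypothesis is equivalent to $\|a-g/2\|\le\|g\|/2$. This gives (5) and $0\le\langle g,a\rangle\le\|g\|^2$. Expanding $\|p\|^2$ then gives (6). The left inequality in (7) follows from $\|g\|^2\le\langle g,p\rangle$. For the right inequality, the first part of (6) gives
$$(2+\lambda)\langle g,p\rangle\ge\|p\|^2+(1+\lambda)\|g\|^2\ge2\sqrt{1+\lambda}\,\|g\|\|p\|.\qquad\square$$

By (2), the lemma applies to every molecule and, after averaging, to every batch.

*Uniform sampling* means that $B_t$ is a uniformly random subset of a fixed size $b\ge1$, independent of the past. Let $\mathbb E_t$ condition on the past. When $b=N$, we also condition on $a_t$. Define
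$$\bar a_i=\mathbb E_t[a_i\mid i\in B_t],\qquad \bar p=g+\lambda\bar a .$$
Jensen's inequality gives $\|\bar a_i\|^2\le g_i^\top\bar a_i$. Hence Lemma B.1 applies to $(g,\bar a)$, and we write $R_t$ for its evidence $R$. Each molecule is sampled with probability $b/N$, so
$$\mathbb E_tD_t=(J^*\bar p,\nabla_\phi F),\qquad \mathbb E_t\|g\|_{B_t}^2=\|g\|^2,\qquad \mathbb E_t\langle g,a\rangle_{B_t}=R_t^2\|g\|^2. \tag{8}$$
These identities allow $a_i$ to depend on the whole current batch, as it does through the moving average.

### B.2 Readout students with arbitrary graph kernels

Let $\beta$ bound the largest eigenvalue of $|B|^{-1}\sum_{i\in B}z_iz_i^\top$ for every batch that can occur. For any stack $x$,
$$\Big\||B|^{-1}\sum_{i\in B}x_iz_i^\top\Big\|_F^2\le\beta\|x\|_B^2. \tag{9}$$
Write $\Psi_t=\Psi(W_t)$. Expanding (4) gives
$$\Psi_t-\Psi_{t+1}=\frac\eta{|B_t|}\sum_{i\in B_t}\big(V(W_t-W^\star)z_i\big)^\top Vp_i-\frac{\eta^2}2\|VD_t\|_F^2. \tag{10}$$
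For squared loss, the first term is $\eta\langle g-g^\star,p\rangle_{B_t}$, and $\|g\|_B^2=2F_B$.

**Theorem B.2 (Three-way comparison).** *Consider a readout student with squared loss. Let $c=1$ for the uniform methods and $c=1+\lambda/2$ for FORTE. Define $A_T$ in either of two settings.*

*(a) For full batches, a minimizer $W^\star$ and $c\eta\beta\le1$, let*
$$A_T=F_\star+\frac{\Psi_0}{c\eta T}.$$

*(b) For any batch sequence, any $W^\star$ and $c\eta\beta<1$, let*
$$A_T=\frac{\sum_{t<T}F_{B_t}(W^\star)}{(1-c\eta\beta)T}+\frac{\Psi_0}{c\eta T}.$$

*On every run, $\overline F_T$ is at most $A_T+\lambda^2b_{\rm raw}^2/2$ for raw uniform weighting, $A_T/(1-\lambda^2)$ for normalized uniform weighting with $\lambda<1$, and $\kappa A_T$ for FORTE.*

*Proof.* Write $p=c(g+\xi)$. All stack norms below are taken on $B_t$.

In case (a), put $x=g-g^\star$. Optimality gives $\sum_ig_i^\star z_i^\top=0$. Hence $\langle x,g^\star\rangle=0$, $\frac12\|x\|^2=F(W_t)-F_\star$, and $D_t=cN^{-1}\sum_i(x_i+\xi_i)z_i^\top$. By (9) and (10),
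$$\frac{\Psi_t-\Psi_{t+1}}{c\eta}\ge\langle x,x+\xi\rangle-\tfrac12\|x+\xi\|^2=F(W_t)-F_\star-\tfrac12\|\xi\|^2 .$$
In case (b), the same two equations give
$$\begin{aligned}\frac{\Psi_t-\Psi_{t+1}}{c\eta}&\ge\langle g-g^\star,g+\xi\rangle-\frac{c\eta\beta}2\|g+\xi\|^2\\&=\frac{\|g\|^2-\|\xi\|^2}2+\frac{1-c\eta\beta}2\|g+\xi\|^2-\langle g^\star,g+\xi\rangle\\&\ge F_{B_t}(W_t)-\frac{F_{B_t}(W^\star)}{1-c\eta\beta}-\tfrac12\|\xi\|^2 .\end{aligned}$$
In both cases, summing yields $\overline F_T\le A_T+(2T)^{-1}\sum_{t<T}\|\xi_t\|^2$.

For raw uniform weighting, $\|\xi\|\le\lambda b_{\rm raw}$. For normalized uniform weighting, $\|\xi\|\le\lambda\|g\|$. For FORTE, (5) gives $\|\xi\|\le\frac\lambda{2+\lambda}\|g\|$. Substitute these bounds and rearrange, using $1-\lambda^2/(2+\lambda)^2=1/\kappa$. $\square$

At $\eta=1/(c\beta)$, all three methods have the same $A_T=F_\star+\beta\Psi_0/T$ in case (a). For an arbitrary fixed $V$, the same proof applies with $\beta\|V\|^2$ in place of $\beta$ and $\frac12\|g\|_B^2$ in place of $F_B$.

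**Theorem B.3 (Contraction and comparison of actual runs).** *Consider a readout student with squared loss and $F(W_0)>F_\star=0$. Use uniform sampling and $(1+\lambda/2)\eta\beta\le1$. Let $\mu$ be the smallest nonzero eigenvalue of $N^{-1}\sum_iz_iz_i^\top$, and put*
$$H(R)=1-\tfrac{\eta\beta}2+\lambda R^2\big(1-(1+\tfrac\lambda2)\eta\beta\big).$$

*(a) If $R_t\ge R_{\min}\ge0$ whenever $F(W_t)>0$, then*
$$\mathbb EF(W_T)\le\frac\beta\mu\big(1-2\mu\eta H(R_{\min})\big)^TF(W_0).$$

*(b) Let $\mathcal A_{\rm F}=\sum_{t\ge0}F_{B_t}(W_t)$ for FORTE. Define $\mathcal A_{\rm sup}$ likewise for supervised training with the same $W_0$, $\eta$ and $b$. Along the FORTE run, put $\overline R^2=\sum_t\langle g,a\rangle_{B_t}/\sum_t\|g\|_{B_t}^2$. Almost surely,*
$$H(\overline R)\le\frac{\mathcal A_{\rm sup}}{\mathcal A_{\rm F}}\le\frac{1+\lambda\overline R^2}{1-\eta\beta/2}.$$

*Proof.* Let $P$ project onto the span of the features, and let $W'$ have zero loss. Then $W^\star=W'P+W_0(I-P)$ also has zero loss. By induction, the rows of $W_t-W^\star$ lie in this span. Therefore $2\mu\Psi_t\le\|g\|^2\le2\beta\Psi_t$.

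Since $g^\star=0$, Equations (6), (9) and (10) give
$$\big(1-\tfrac{\eta\beta}2\big)\|g\|_{B_t}^2+\lambda\big(1-(1+\tfrac\lambda2)\eta\beta\big)\langle g,a\rangle_{B_t}\le\frac{\Psi_t-\Psi_{t+1}}\eta\le\|g\|_{B_t}^2+\lambda\langle g,a\rangle_{B_t}. \tag{11}$$
By (8), the left inequality gives $\mathbb E_t\Psi_{t+1}\le(1-2\mu\eta H(R_{\min}))\Psi_t$. Iterating and using $\mu\Psi\le F\le\beta\Psi$ proves (a).

Taking $R_{\min}=0$ shows that $\mathbb E\Psi_t\to0$. Since $\Psi_t$ is nonincreasing by (11), it tends to zero almost surely. Summing (11) now gives
$$2\eta H(\overline R)\mathcal A_{\rm F}\le\Psi_0\le2\eta(1+\lambda\overline R^2)\mathcal A_{\rm F}.$$
The same argument with $a=0$ gives $2\eta(1-\eta\beta/2)\mathcal A_{\rm sup}\le\Psi_0\le2\eta\mathcal A_{\rm sup}$. Dividing proves (b). $\square$

For general losses $f_i=\ell_i(Vh_i)$, define *trimmed FORTE* by replacing $a_i$ with
$$r_i^2g_i+\Pi_{\ker V}a_i .$$
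This is the orthogonal projection of $a_i$ onto $\operatorname{span}\{g_i\}\oplus\ker V$, so it still satisfies (2). For one output it equals $a_i$, and trimmed FORTE is unchanged FORTE.

**Theorem B.4 (Convex losses).** *Let each $\ell_i$ be nonnegative, convex and 1-smooth. Suppose $(1+\lambda)\eta\beta<1$. For every readout student, batch sequence and $W^\star$, trimmed FORTE satisfies*
$$\overline F_T\le\frac1{1-(1+\lambda)\eta\beta}\Big(\frac{1+\lambda}T\sum_{t<T}F_{B_t}(W^\star)+\frac{\Psi_0}{\eta T}\Big).$$

*Proof.* We have $Vp_i=\varpi_i\nabla\ell_i$, with $\varpi_i=1+\lambda r_i^2\in[1,1+\lambda]$. A nonnegative 1-smooth function satisfies $\|\nabla\ell_i\|^2\le2\ell_i$. Convexity, (9) and (10) give
$$\begin{aligned}\frac{\Psi_t-\Psi_{t+1}}\eta&\ge\frac1{|B_t|}\sum_{i\in B_t}\varpi_i\big[(1-\eta\beta\varpi_i)f_i(W_t)-f_i(W^\star)\big]\\&\ge\big(1-(1+\lambda)\eta\beta\big)F_{B_t}(W_t)-(1+\lambda)F_{B_t}(W^\star).\end{aligned}$$
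Sum over $t<T$. $\square$

This includes logistic losses and missing labels. For separable logistic data, choosing $W^\star$ with all margins at least $\log T$ gives $\overline F_T=O(\log^2T/T)$.

### B.3 General students at every batch size

We now allow any architecture, loss and trained head, under uniform sampling.

**Definition B.5 (Matched potential).** A function $\Psi\ge0$ is *$\delta$-matched* at iteration $t$ if there are $\alpha_t>0$ and $\delta_1,\delta_2\ge0$, determined by the past, with $\delta_1+\delta_2\le\delta$ and
$$|\langle J\nabla_\theta\Psi-\alpha_tg,x\rangle|\le\alpha_t\delta_1\|g\|\|x\|\quad\text{for }x\in\operatorname{span}\{g,\bar a\},$$
$$\langle\nabla_\phi\Psi,\nabla_\phi F\rangle\ge-\alpha_t\delta_2\|g\|^2 .$$
The associated stationarity measure is
$$S_t=\alpha_t(1+\lambda R_t^2)\|g\|^2+\langle\nabla_\phi\Psi,\nabla_\phi F\rangle_+ .$$

**Theorem B.6 (Convergence with a matched potential).** *Let $\Psi$ be $L$-smooth on the update segments and $\delta$-matched at every iteration, with $\chi=1-\delta\sqrt\kappa>0$. Suppose $\mathbb E_t\|D_t\|^2\le MS_t+\sigma^2$ and $\eta LM\le\chi$. Then*
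$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\frac{\eta\chi}2S_t+\frac{L\eta^2\sigma^2}2, \tag{12}$$
$$\frac1T\sum_{t<T}\mathbb ES_t\le\frac{2\Psi_0}{\chi\eta T}+\frac{L\eta\sigma^2}\chi. \tag{13}$$

*Proof.* By (8), Definition B.5 and (7),
$$\begin{aligned}\langle\nabla\Psi,\mathbb E_tD_t\rangle&=\langle J\nabla_\theta\Psi,\bar p\rangle+\langle\nabla_\phi\Psi,\nabla_\phi F\rangle\\&\ge\alpha_t\big(\langle g,\bar p\rangle-\delta\|g\|\|\bar p\|\big)+\langle\nabla_\phi\Psi,\nabla_\phi F\rangle_+\ \ge\ \chi S_t .\end{aligned}$$
Smoothness gives $\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta\chi S_t+\frac12L\eta^2(MS_t+\sigma^2)$. The step-size condition yields (12), and telescoping yields (13). $\square$

**Corollary B.7 (Isometry without a mini-batch floor).** *Let $F$ be $\beta$-smooth, with $\Delta=F(w_0)-F_\star<\infty$. Suppose (3) holds on $\operatorname{span}\{g,\bar a\}$ at every iteration, with scale $\alpha_t$ and $\delta<\kappa^{-1/2}$. Put $\mathcal G_T=T^{-1}\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2$.*

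*(a) For full batches, let $M=2(1+\lambda)$ and $\eta=\chi/(\beta M)$. Then $\mathcal G_T\le4\beta M\Delta/(\chi^2T)$.*

*(b) Suppose $\alpha_t\ge\alpha>0$, $\|J_i\|\le\Gamma$ and $\|\nabla_\phi f_i\|\le\Gamma\|g_i\|$. Then the step size and bound in (a) apply at every batch size, with $M=(2+\lambda)\Gamma^2/\alpha$.*

*(c) Suppose instead that $\mathbb E_t\|D_t\|^2\le\sigma^2$. At every batch size, $\eta=\sqrt{2\Delta/(\beta\sigma^2T)}$ gives $\mathcal G_T\le4\sigma\chi^{-1}\sqrt{2\beta\Delta/T}$.*

*Proof.* Take $\Psi=F-F_\star$, so $J\nabla_\theta\Psi=Kg$. By (3), the compression of the symmetric operator $K-\alpha_tI$ to the plane has norm at most $\alpha_t\delta$. Thus $\Psi$ is $\delta$-matched with $\delta_2=0$, and $\|\nabla F\|^2\le2S_t$.

For (a), Equations (3) and (6) give $\|D_t\|^2\le2\alpha_t\|p\|^2+\|\nabla_\phi F\|^2\le2(1+\lambda)S_t$. For (b), Jensen's inequality, (6) and (8) give
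$$\mathbb E_t\|D_t\|^2\le\Gamma^2\,\mathbb E_t\big(\|p\|_{B_t}^2+\|g\|_{B_t}^2\big)\le(2+\lambda)\Gamma^2\langle g,\bar p\rangle\le MS_t .$$
Apply (13), with $\sigma=0$ in (a) and (b) and with $M=0$ in (c). $\square$

Part (a) recovers the rate of Theorem B.7 in Anonymous (2027). Their mini-batch bound, Corollary B.46, holds with high probability and has a floor of order $1/b$. Parts (b) and (c) hold in expectation and have no floor. We use the plane of the mean routed gradient in place of their oracle plane. Their concentration results (Lemma B.24 and Proposition B.31) control all directions and so cover both planes. The head condition in (b) holds for a linear head whose $C$ singular values are bounded below, provided the embeddings are bounded.

### B.4 GNN regimes in which a matched potential exists

Let each $h_i$ be $C^2$ on the closed unit ball about $\theta_0$, with second derivatives bounded by $\Lambda$ and $h_i(\theta_0)=0$. Initialize a linear head at $s\bar V$, where $\bar V\bar V^\top=I$. Train **all** parameters with step size $\eta_0/s^2$. An $N\times N$ matrix acts on stacks by $(\Theta x)_i=\sum_j\Theta_{ij}x_j$.

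**Theorem B.8 (Lazily trained networks).**

*(a) Use squared loss and uniform sampling. Suppose some symmetric positive definite $\Theta$ satisfies*
$$\delta_0=\|K(\theta_0)\Theta^{-1}-I\|<\kappa^{-1/2}.$$
*There are positive constants $\bar\eta,s_0,c_1,C_1$, independent of the teachers and batch size, with the following property. For $\eta_0\le\bar\eta$ and $s\ge s_0$, there is an event $\mathcal E$ of probability at least $1-C_1/\sqrt s$ such that FORTE satisfies*
$$\mathbb E[F(w_t)\mathbf 1_{\mathcal E}]\le C_1(1-c_1\eta_0)^t\qquad\text{for all }t\ge0 .$$

*(b) Fix $T$, $\eta_0$, $\bar V$, the losses, the batches and a positive semidefinite $\Theta$. Take any sequence of networks and teachers with $s\to\infty$, $\Lambda/s\to0$ and $K(\theta_0)\to\Theta$. Then $\limsup\overline F_T$ obeys the FORTE bound of Theorem B.2, or the trimmed bound of Theorem B.4, under that theorem's conditions. The bound is evaluated for the readout student with $W_0=0$, $\eta=\eta_0$, head $\bar V$ and $z_i^\top z_j=N\Theta_{ij}$.*

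*Proof.* Use coordinates $v=s(w-w_0)=(\vartheta,\Phi)$, and put
$$\tilde h_i=s\,h_i(\theta_0+\vartheta/s),\qquad \tilde V=\bar V+\Phi/s^2 .$$
The prediction is $\tilde V\tilde h_i$, and the encoder Jacobian is unchanged. In these coordinates the update is (1) with step $\eta_0$, $\tilde g=g/s$ and $\tilde a=a/s$. The rescaled pair still satisfies (2).

*(a)* Let $\rho=(\tilde V\tilde h_i-y_i)_i$ and $\Psi=\frac12\langle\rho,\Theta^{-1}\rho\rangle$. Implied constants below do not depend on $s$, $\eta_0$, the teachers or the batch size. On the ball $\|v\|\le\sqrt s$,
$$\|\tilde h\|+\|\rho\|=O(\sqrt s),\qquad \tilde V=\bar V+O(s^{-3/2}),\qquad K=K(\theta_0)+O(s^{-1/2}),$$
$$D_\vartheta\rho=O(1),\qquad D_\Phi\rho=O(s^{-3/2}),\qquad D^2\rho=O(1/s).$$
Hence $\Psi$ is $O(1)$-smooth on this ball. For large $s$, the quantities $\Psi$, $F$ and $\|\tilde g\|^2$ agree up to constant factors there. Also $\|D_t\|=O(\|\tilde g\|)$ for every batch, since $\|\cdot\|_B\le\sqrt N\|\cdot\|$.

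The head acts on channels and $\Theta$ acts on molecules, so they commute. Therefore
$$J\nabla_\vartheta\Psi=K\Theta^{-1}\tilde g,\qquad |\langle\nabla_\Phi\Psi,\nabla_\Phi F\rangle|=O(s^{-3})\|\tilde g\|^2 .$$
Fix $\delta\in(\delta_0,\kappa^{-1/2})$. For large $s$, the function $\Psi$ is $\delta$-matched throughout the ball, with $\alpha_t=1$ and $S_t\ge\|\tilde g\|^2$.

Let $t_\star$ be the first time that $\|v_t\|>\sqrt s/2$. For small $\bar\eta$, every step with $t<t_\star$ has length at most $\sqrt s/2$ and so stays in the ball. Equation (12) applies to these steps with $M=O(1)$ and $\sigma=0$. It gives
$$\mathbb E[\Psi_t\mathbf 1_{t<t_\star}]\le(1-c_1\eta_0)^t\Psi_0 .$$
The value $\Psi_0$ does not depend on $s$. By Jensen's inequality,
$$\mathbb E\sum_{t<t_\star}\eta_0\|D_t\|\le O(\eta_0)\sum_{t\ge0}(1-c_1\eta_0)^{t/2}=O(1).$$
If $t_\star<\infty$, this path length exceeds $\sqrt s/2$. Markov's inequality therefore gives $\mathbb P(t_\star<\infty)=O(s^{-1/2})$. Take $\mathcal E=\{t_\star=\infty\}$.

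*(b)* The initial Jacobians are bounded because $K(\theta_0)$ converges. The loss gradients are Lipschitz, and $\|\tilde a_i\|\le\|\tilde g_i\|$. By induction on $t\le T$, the quantities $v_t,\tilde h_t,\tilde g_t,\tilde a_t$ stay bounded along the sequence. Hence $\tilde V_t\to\bar V$, and Taylor's formula gives
$$\tilde h_{t+1,j}=\tilde h_{t,j}-\frac{\eta_0}{|B_t|}\sum_{i\in B_t}N\Theta_{ji}(\tilde g_{t,i}+\lambda\tilde a_{t,i})+o(1).$$
Pass to a subsequence on which $\overline F_T$ tends to its upper limit and all $\tilde h_{t,i},\tilde a_{t,i},r_{t,i}$ converge. The limit is a run of the stated readout student. The certificate (2) and, when present, the trimming identity $\tilde V\tilde a_i=r_i^2\tilde V\tilde g_i$ pass to the limit. These are the only properties of the router used in Theorems B.2 and B.4. $\square$

**Proposition B.9 (Width removes channel distortion).** *Let $z_i(\psi)\in\mathbb R^m$ be the output of any $C^2$ trunk, such as a smooth GCN, GIN or MPNN of any depth. Fix $\psi_0$, write $Z_i=Dz_i(\psi_0)$, and let $\zeta=\max_i\|Z_i\|$. For $\theta=(\psi,W)$, define*
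$$h_i(\theta)=\frac{Wz_i(\psi)-W_0z_i(\psi_0)}{\sqrt m},\qquad \Theta_{ij}=\frac{z_i(\psi_0)^\top z_j(\psi_0)+\sigma_0^2\operatorname{tr}(Z_iZ_j^\top)}{Nm},$$
*where $W_0$ has independent $\mathcal N(0,\sigma_0^2)$ entries. Then*
$$\mathbb E\|K(\theta_0)-\Theta\|^2\le2d^2\sigma_0^4\zeta^4/m .$$
*If $\Theta\succ0$, the hypothesis of Theorem B.8(a) fails with probability at most $2\kappa d^2\sigma_0^4\zeta^4/(m\lambda_{\min}(\Theta)^2)$. For $\sigma_0=0$, it holds whenever $\Theta\succ0$.*

*Proof.* At initialization,
$$J_iJ_j^\top=m^{-1}\big(z_i^\top z_j\,I+W_0Z_iZ_j^\top W_0^\top\big),$$
whose mean is $N\Theta_{ij}I$. For a fixed matrix $A$, each entry of $W_0AW_0^\top$ has variance at most $2\sigma_0^4\|A\|_F^2$. Moreover, $\|Z_iZ_j^\top\|_F^2\le m\zeta^4$.

Each of the $N^2d^2$ entries of $K(\theta_0)-\Theta$ thus has second moment at most $2\sigma_0^4\zeta^4/(N^2m)$. Summing proves the first claim. The second follows from $\delta_0\le\|K(\theta_0)-\Theta\|/\lambda_{\min}(\Theta)$ and Markov's inequality. $\square$
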